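# Optimal Features for Distributed Hypothesis Testing on General Alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distributed hypothesis testing, each of K nodes reports the empirical mean of a feature function to a central machine. For finite alphabets, Xu and Huang showed that a sum of one-dimensional features attains the optimal error exponent. This paper strengthens their theorem in two ways. First, we determine the optimal exponent, and the tradeoff between the two error types, for any two mutually absolutely continuous distributions on standard Borel alphabets. A sum of one-dimensional features is optimal whenever densities exist, although the finite-alphabet formula for the exponent can fail even on countable alphabets. Second, for finite alphabets and for densities bounded above and below, we show that this sum is optimal within a constant factor in error probability at every sample size. For bounded densities, the factor does not depend on the alphabets. Finally, we extend the conclusions to M-ary testing.**

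## I. Introduction

A node in a distributed learning system often reports only the average of a feature over its local data. It is then natural to ask how many features are needed, and how the central machine should combine them. These questions are well understood for finite alphabets and large samples [1]–[6]. Features are mostly used, however, when the data are continuous or the alphabet is much larger than the sample. This paper treats such cases, in the following setup.

*Hypothesis testing setup:* There are $n$ i.i.d. samples of $(X_1,\dots,X_K)$, drawn from either $P_0$ or $P_1$. Node $k$ sees only the $k$-th coordinates, and sends the empirical mean of a feature $f_k\colon\mathcal X_k\to\mathbb R^{d_k}$. The central machine decides between $P_0$ and $P_1$ from the $K$ means.

Xu and Huang [1, Theorem 1] solved this problem for finite alphabets, assuming that both Kullback–Leibler (K-L) divergences between $P_0$ and $P_1$ are finite. They showed that thresholding a sum of one-dimensional features attains the optimal error exponent, which their proof identifies as

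$$E_{\rm marg}\triangleq\inf\Big\{\max_{i=0,1}D(Q_i\|P_i)\colon Q_0,Q_1\text{ have the same marginal at every node}\Big\}.\tag{1}$$

The proof uses the method of types. It therefore determines the error probability only up to a polynomial factor whose degree grows with the alphabets.

Our first result, Theorem 1, holds on all standard Borel alphabets and assumes only mutual absolute continuity. It gives the optimal exponent and the whole exponent tradeoff, and shows that they are attained. When $P_0$ has a density with respect to a product measure, a sum of one-dimensional features is optimal, without any positivity, continuity or moment condition. When it has no density, the nodes' empirical distributions reveal which observations belong together, and the theorem quantifies this gain exactly. The answer cannot be obtained by extending (1): we give a three-node example on countable alphabets in which $E_{\rm marg}=0$ and the optimal exponent is positive.

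Our second result, Theorem 2, is stronger than [1] already for finite alphabets. With $E^*$ the optimal exponent, it shows that the optimal error probability has order $e^{-nE^*}/\sqrt{1+nE^*}$ at every $n$, and that one-dimensional features attain this order. For densities between $1/\kappa$ and $\kappa$, the constants depend only on $K$ and $\kappa$. As in [1], optimality is among rules based on the nodes' empirical distributions.

*Related Works:* For finite alphabets, zero-rate testing was developed in [3]–[5]. Watanabe [6] constructed an optimal additive test for two nodes under full support, and proved its second-order optimality among type-based schemes when the type I error does not vanish. The $K$-node result is in [1] and its journal version [2]. On general alphabets, observing only the marginal empirical distributions is known as the broken sample problem. Bai and Hsing [7] and Jiao, Wu and Xu [8] determined when a bivariate distribution can be consistently distinguished from the product of its marginals. We instead determine error exponents, for general pairs of hypotheses.

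Several ingredients of our proofs come from elsewhere. Lemma 2 uses a density-point argument of Petrov [9], and is related to the decomposition results of [10], [11]. Lemma 3 combines the exponential integrability of degenerate U-statistics [12] with a Gronwall argument, in the spirit of the relative entropy method [13]. The example with $E_{\rm marg}=0$ rests on a phenomenon discovered by Simons [14].

## II. Problem Formulation and Preliminaries

### A. Distributed Hypothesis Testing

Let $K\ge2$, let $\mathcal X_1,\dots,\mathcal X_K$ be standard Borel spaces, and let $\mathcal X\triangleq\prod_k\mathcal X_k$. Throughout, $P_0$ and $P_1$ are mutually absolutely continuous distributions on $\mathcal X$. The hypotheses are equally likely, since any other fixed positive prior changes error probabilities by a bounded factor. Given samples $x^{(1)},\dots,x^{(n)}\in\mathcal X$, node $k$ sends $u_k=\frac1n\sum_\ell f_k(x_k^{(\ell)})$, where $f_k$ is Borel.

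*Definition 1 (Type-based tests):* Let $\mathcal T_n$ be the $\sigma$-field of Borel subsets of $\mathcal X^n$ that are unchanged when each node separately permutes its $n$ observations. The optimal error probability is

$$p_n^*\triangleq\inf_{A\in\mathcal T_n}\tfrac12\big[P_0^n(A)+P_1^n(A^{\mathsf c})\big].$$

Every decision region based on $u_1,\dots,u_K$ lies in $\mathcal T_n$, even if the features and their dimensions depend on $n$.

Conversely, features can realize every set in $\mathcal T_n$. Let $G_1,G_2,\dots$ list a countable generating algebra of $\mathcal X_k$, with each member repeated infinitely often, and put $f_k=\sum_j2^{-j^2}\mathbb 1_{G_j}$. When $2^{2j-1}>n$, the number of observations in $G_j$ is $\lfloor2^{j^2}nu_k\rfloor \bmod 2^{2j-1}$. Thus $u_k$ determines the empirical distribution, and Lusin's separation theorem expresses each $A\in\mathcal T_n$ as a Borel condition on $(u_1,\dots,u_K)$. The exponent optimized over features in [1] is therefore

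$$E^*\triangleq-\lim_{n\to\infty}\frac1n\log p_n^*.\tag{2}$$

This encoding is artificial, and the question is whether a simple rule does equally well. For $h\colon\mathcal X\to\mathbb R$, consider the rule

$$\text{decide }P_1\text{ if and only if }H_n\triangleq\sum_{\ell=1}^nh(x^{(\ell)})\ge0.\tag{3}$$

When $h(x)=\sum_kf_k(x_k)$, this is the *sum rule* $\sum_ku_k\ge0$, with $d_k=1$.

### B. Fragments and Additive Functions

Let $\alpha>0$ be the total mass of the minimum $P_0\wedge P_1$, and take $R\triangleq(P_0\wedge P_1)/\alpha$ as the reference distribution. It has the same null sets as $P_0$ and $P_1$. Moreover,

$$P_i\ge\alpha R,\qquad p_n^*\ge\alpha^n/2.\tag{4}$$

For nonempty $B\subset[K]\triangleq\{1,\dots,K\}$, let $R_B$ be the marginal of $R$ on $\mathcal X_B\triangleq\prod_{k\in B}\mathcal X_k$. For a partition $\sigma$ of $B$, put $R_\sigma\triangleq\bigotimes_{C\in\sigma}R_C$. Let $\nu_B$ be the sum of $R_\sigma$ over the partitions of $B$ with at least two blocks. The Lebesgue decomposition gives a Borel set $I_B\subset\mathcal X_B$ such that

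$$\nu_B(I_B)=0,\qquad R_B(\,\cdot\setminus I_B)\ll\nu_B.$$

For singletons we take $I_B=\mathcal X_B$. Informally, $I_B$ consists of the patterns that occur only when all their coordinates come from the same sample. We write $\lambda_B\triangleq R_B(\,\cdot\cap I_B)$ and $\lambda_\sigma\triangleq\bigotimes_{B\in\sigma}\lambda_B$.

For a partition $\sigma$ of $[K]$, let $\Omega_\sigma$ be the set of $x\in\mathcal X$ such that $x_B\in I_B$ for every $B\in\sigma$, and $x_C\notin I_C$ for every $C$ that meets at least two blocks of $\sigma$.

*Lemma 1:* The sets $\Omega_\sigma$ are disjoint, their union has full $R$-measure, and $R|_{\Omega_\sigma}\ll\lambda_\sigma$.

*Proof:* If $x\in\Omega_\sigma\cap\Omega_\tau$, each block of either partition lies within a block of the other, so $\sigma=\tau$. Since $R_B\ll\lambda_B+\nu_B$, induction on $|B|$ gives $R_B\ll\sum_\sigma\lambda_\sigma$, with the sum over all partitions of $B$.

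It remains to see that $\lambda_\sigma$ is carried by $\Omega_\sigma$. The conditions $x_B\in I_B$ hold by construction. If $C$ meets two blocks of $\sigma$, then the $C$-marginal of $\lambda_\sigma$ is at most $\nu_C$, so it vanishes on $I_C$. ∎

*Definition 2 (Additive functions):* For $x\in\Omega_\sigma$, write $\pi(x)=\sigma$, and call the pairs $(B,x_B)$, $B\in\sigma$, the *fragments* of $x$. Let $\mathcal F$ be the space of Borel functions of the form

$$h(x)=\sum_{B\in\pi(x)}f_B(x_B)\quad R\text{-a.e.},\tag{5}$$

where each $f_B\colon\mathcal X_B\to\mathbb R$ is Borel.

We call the problem *dominated* if $P_0\ll\bigotimes_k\mu_k$ for some $\sigma$-finite measures $\mu_k$. This covers all countable alphabets and all Lebesgue densities. In this case $R$ is carried by $\prod_k\{dR_k/d\mu_k>0\}$, so $R\ll\bigotimes_kR_k$. We may then take $I_B=\varnothing$ for $|B|\ge2$, and $\mathcal F$ consists of the sums $\sum_kf_k(x_k)$.

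### C. Balanced Functions and Standard Tools

*Definition 3 (Balanced functions):* Let $\mu$ be a distribution on $\mathcal X$, and let $m\ge2$. A bounded Borel function $\varphi\colon\mathcal X^m\to\mathbb R$ is *$\mu$-balanced* if $\int_A\varphi\,d\mu^m=0$ for every $A\in\mathcal T_m$. Its *trace* is

$$\bar\varphi(x)\triangleq\sum_{\ell=1}^m\mathbb E_{\mu^m}\big[\varphi\mid X^{(\ell)}=x\big].$$

We denote by $\mathcal V(\mu)\subset L^\infty(\mu)$ the set of all traces, over all $m$.

Fixing some samples in a set of $\mathcal T_n$ leaves a type-based set in the other samples. Hence appending unused arguments to $\varphi$ preserves both balance and trace. It follows that $\mathcal V(\mu)$ is a linear space of mean-zero functions. Symmetrizing $\varphi$ over its $m$ arguments also preserves both.

We use three published facts.

*Fact 1 (Generalized I-projection [15], [16]):* Let $\Pi$ be a convex set of distributions with $\delta\triangleq\inf_{Q\in\Pi}D(Q\|P)<\infty$. Then some distribution $Q^*$ satisfies $D(Q\|P)\ge D(Q\|Q^*)+\delta$ for all $Q\in\Pi$. In particular, minimizing sequences converge to $Q^*$ in total variation.

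*Fact 2 ([17]):* Martingale differences $d_i$ satisfy $\|\sum_id_i\|_p^2\le(p-1)\sum_i\|d_i\|_p^2$ for $p\ge2$.

*Fact 3 (Berry–Esseen [18]):* Let $S$ be a sum of i.i.d. mean-zero variables bounded in absolute value by $\eta$, with $\operatorname{Var}S=\tau^2>0$. The probabilities that $S$ and $\mathcal N(0,\tau^2)$ assign to any interval differ by at most $2\eta/\tau$. In particular, $S$ falls in a given interval of length $w$ with probability at most $(w+2\eta)/\tau$.

*Notations:* We write $\mathbb E_i$ for expectation under $P_i$, and $\mathbb E[Y;A]$ for $\mathbb E[Y\mathbb 1_A]$. For $s\in(0,1)$, define

$$\Psi(s,h)\triangleq-(1-s)\log\mathbb E_0\big[e^{sh}\big]-s\log\mathbb E_1\big[e^{-(1-s)h}\big]\in[-\infty,\infty).$$

Adding a constant to $h$ does not change $\Psi$.

## III. Distributed Hypothesis Testing

### A. Optimal Feature and Error Exponent

Our main result shows that the rule (3), with $h\in\mathcal F$, attains every pair of positive exponents that a type-based test can attain.

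**Theorem 1:** Let $P_0$ and $P_1$ be mutually absolutely continuous. For $r_0,r_1>0$, the following are equivalent.

(i) Along some infinite sequence of $n$, there are $A_n\in\mathcal T_n$ with $P_0^n(A_n)\le e^{-nr_0+o(n)}$ and $P_1^n(A_n^{\mathsf c})\le e^{-nr_1+o(n)}$.

(ii) There are $s\in(0,1)$ and $h\in\mathcal F$ with $\mathbb E_0[e^{sh}]\le e^{-r_0}$ and $\mathbb E_1[e^{-(1-s)h}]\le e^{-r_1}$.

Under (ii), the two error probabilities of (3) are at most $e^{-nr_0}$ and $e^{-nr_1}$ for every $n$. Moreover, the limit (2) exists, and

$$E^*=\max_{s\in(0,1),\;h\in\mathcal F}\Psi(s,h).\tag{6}$$

A maximizer $(s^*,h^*)$ can be normalized so that

$$\mathbb E_0\big[e^{s^*h^*}\big]=\mathbb E_1\big[e^{-(1-s^*)h^*}\big]=e^{-E^*}.\tag{7}$$

In the dominated case, $h^*(x)=\sum_kf_k^*(x_k)$ for one-dimensional features $f_k^*$, and their sum rule attains $E^*$.

*Proof:* We first prove two lemmas. One identifies the sums $H_n$ that can be computed from the types, and the other identifies changes of distribution that the types cannot detect well. A duality argument then connects them.

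*Lemma 2:* A Borel function $h\colon\mathcal X\to\mathbb R$ belongs to $\mathcal F$ if and only if, for every $m$, the sum $H_m$ equals a $\mathcal T_m$-measurable function $F_m$, $R^m$-a.e. In particular, every $h\in L^1(R)$ orthogonal to $\mathcal V(R)$ belongs to $\mathcal F$.

*Proof:* Suppose that (5) holds. For each $B$, form all tuples $z=(x_k^{(\ell_k)})_{k\in B}$, where $\ell_k\in[m]$. Keep such a tuple if $z\in I_B$ and no extension of it to a larger set $C$, formed in the same way, lies in $I_C$. Let $F_m$ be the sum of $f_B(z)$ over the tuples kept. This function is $\mathcal T_m$-measurable.

If the indices $\ell_k$ are not all equal, the law of $z$ is one of the terms of $\nu_B$, so $z\notin I_B$ almost surely. The tuples kept are therefore exactly the fragments of the $m$ samples, and $F_m=H_m$ almost surely.

For the converse, we first remove a null set. Let $S_\sigma\subset\Omega_\sigma$ be the set where the density of $R|_{\Omega_\sigma}$ with respect to $\lambda_\sigma$ is positive. On $S_\sigma$, the measures $R$ and $\lambda_\sigma$ have the same null sets. On each $\mathcal X_B$, fix a refining sequence of finite Borel partitions that generates the Borel sets, and let $[z]_j$ be the cell of $z$ at level $j$. For $x\in S_\sigma$, let $\lambda_{x,j}$ be $\lambda_\sigma$ conditioned on $\prod_{B\in\sigma}[x_B]_j$.

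Apply Lévy's zero-one law to the sets $S_\sigma\cap\{a<h<b\}$, with $a,b$ rational. We obtain a Borel set $S\subset\bigcup_\sigma S_\sigma$ of full $R$-measure such that, for every $x\in S$, all $\lambda_{x,j}$ are defined and

$$\lim_{j\to\infty}\lambda_{x,j}\{y\in S_{\pi(x)}\colon|h(y)-h(x)|<\epsilon\}=1\quad\text{for all }\epsilon>0.\tag{8}$$

We claim that if two finite lists of points of $S$ have the same multiset of fragments, then they have the same sum of $h$. The lists have equal length, because each point has exactly one fragment involving node 1. Denote them by $x^{(1)},\dots,x^{(m)}$ and $y^{(1)},\dots,y^{(m)}$, and match equal fragments across them by a bijection.

Replace each occurrence $(B,z)$ in the first list by an independent draw from $\lambda_B(\,\cdot\mid[z]_j)$, and use the same draw for its partner in the second list. This produces random lists $\xi$ and $\zeta$, with laws $\bigotimes_\ell\lambda_{x^{(\ell)},j}$ and $\bigotimes_\ell\lambda_{y^{(\ell)},j}$. They differ by a permutation at each node, so $F_m(\xi)=F_m(\zeta)$.

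Restricted to $\prod_\ell S_{\pi(x^{(\ell)})}$, the law of $\xi$ is absolutely continuous with respect to $R^m$. Thus $F_m(\xi)=H_m(\xi)$ almost surely on that set, and likewise for $\zeta$. For large $j$, the $2m$ events in (8) hold together with positive probability. Hence $|\sum_\ell h(x^{(\ell)})-\sum_\ell h(y^{(\ell)})|\le2m\epsilon$, and the claim follows by letting $\epsilon\to0$.

Now consider the vector space over $\mathbb Q$ whose basis is the set of all pairs $(B,z)$. For $x\in S$, let $e_x$ be the sum of its fragments. After clearing denominators, the claim shows that $e_x\mapsto h(x)$ respects every linear relation. This map therefore extends to a $\mathbb Q$-linear map from the whole space to $\mathbb R$. Its values on the basis give functions $f_B$ that satisfy (5) at every point of $S$.

It remains to make these functions Borel. For $\sigma\ni B$ and $w\in\mathcal X_{[K]\setminus B}$, consider the section $\{z\colon(z,w)\in S\cap\Omega_\sigma\}$. On this Borel set, $f_B(z)$ equals $h(z,w)$ minus a constant, so $f_B$ is Borel there. Choose a countable union $G_B$ of such sections with maximal $\lambda_B$-measure. Every section is contained in $G_B$ up to a $\lambda_B$-null set. By Fubini's theorem and Lemma 1, the set $\{x\in S\cap\Omega_\sigma\colon x_B\notin G_B\}$ is $R$-null. Setting $f_B=0$ outside $G_B$ proves $h\in\mathcal F$.

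Finally, let $h\in L^1(R)$ be orthogonal to $\mathcal V(R)$. For bounded $g$ on $\mathcal X^m$, the function $\varphi=g-\mathbb E[g\mid\mathcal T_m]$ is $R$-balanced, where expectations are under $R^m$. Hence

$$0=\int h\bar\varphi\,dR=\mathbb E[H_m\varphi]=\mathbb E\big[(H_m-\mathbb E[H_m\mid\mathcal T_m])\,g\big].$$

Since $g$ is arbitrary, $H_m=\mathbb E[H_m\mid\mathcal T_m]$ a.e. The case $m=1$ is trivial, so $h\in\mathcal F$. ∎

The next lemma replaces the method of types. Here it is needed only for $W=\mathcal X^n$ and $\rho=1$, while Section III-B uses its general form.

*Lemma 3:* Let $\varphi\colon\mathcal X^m\to[-b,b]$ be $\mu$-balanced. Let the distributions $Q_0,Q_1$ have $\mu$-densities $q_0,q_1\ge1/b$ with $q_1-q_0=\bar\varphi$, and put $Q_t=(1-t)Q_0+tQ_1$. Let $n\ge2m$ and $N=\lceil n/2\rceil$. Suppose that $W\in\mathcal T_n$ and $\rho>0$ satisfy

$$Q_t^n\big(W\mid X^{(1)},\dots,X^{(N)}\big)\le\rho\quad\text{a.s., for all }t\in[0,1].\tag{9}$$

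Then there is $\gamma\ge1$, depending only on $m$ and $b$, such that

$$\frac{Q_1^n(A)}{2\rho}\ge\left(\frac{Q_0^n(A)}{2\rho}\right)^{\gamma}\quad\text{for all }A\in\mathcal T_n\text{ with }A\subset W.\tag{10}$$

*Proof:* We may assume that $\varphi$ is symmetric and that $Q_0^n(A)>0$. Then $Q_t^n(A)>0$ for all $t$. Fix $t$, take expectations under i.i.d. sampling from $Q_t$, and define

$$g\triangleq\frac{\bar\varphi}{q_t},\qquad w\triangleq\frac{\varphi}{\prod_{\ell\le m}q_t(x^{(\ell)})},\qquad v\triangleq\frac1m\sum_{\ell=1}^mg(x^{(\ell)})-w.$$

We have $\mathbb E[g]=0$ and $\mathbb E[w\mid X^{(1)}]=g(X^{(1)})/m$. Consequently,

$$\mathbb E[v\mid X^{(1)}]=0,\qquad|v|\le\beta\triangleq2b^{m+1}.\tag{11}$$

For $I\subset[n]$ with $|I|\ge m$, let $U_I$ be $|I|$ times the average of $v(X^J)$ over the $m$-element subsets $J\subset I$. Here $X^J$ denotes the samples indexed by $J$.

Once the samples outside $J$ are fixed, the section of $A$ lies in $\mathcal T_m$. Since $\varphi$ is balanced, $\mathbb E[w(X^J);A]=0$. Therefore

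$$\frac{d}{dt}Q_t^n(A)=\mathbb E\Big[\sum_{\ell=1}^ng(X^{(\ell)});A\Big]=\mathbb E\big[U_{[n]};A\big].\tag{12}$$

We next bound the moments of $U_{[N]}$. Let $Y_i$ be the part of this sum that comes from sets $J\ni i$, so that $Y_i$ is $m$ times the average of $v(X^J)$ over those sets. By (11), $\mathbb E[Y_i\mid X^{(i)}]=0$. Changing one sample other than $X^{(i)}$ changes $Y_i$ by at most

$$2\beta m\,\frac{m-1}{N-1}\le\frac{2\beta m^2}{N}.$$

Conditionally on $X^{(i)}$, apply Fact 2 to the Doob martingale of $Y_i$. This gives $\|Y_i\|_p\le2\beta m^2\sqrt{(p-1)/N}$ for $p\ge2$.

The $i$-th Doob difference of $U_{[N]}$ equals that of $Y_i$, so its $p$-norm is at most $2\|Y_i\|_p$. Since $\mathbb E[U_{[N]}]=0$, a second application of Fact 2 gives $\|U_{[N]}\|_p\le4\beta m^2(p-1)$. Thus $\|U_{[N]}\|_p\le4\beta m^2p$ for every integer $p\ge1$. With $L\triangleq8e\beta m^2$, the inequality $p!\ge(p/e)^p$ yields

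$$\mathbb E\big[e^{|U_{[N]}|/L}\big]\le\sum_{p\ge0}2^{-p}=2.$$

Now $U_{[n]}$ is $n/N\le2$ times the average of $U_I$ over the sets $I$ of size $N$. By convexity, symmetry and (9),

$$\mathbb E\big[e^{|U_{[n]}|/(2L)};W\big]\le\mathbb E\big[e^{|U_{[N]}|/L};W\big]\le2\rho.$$

Put $y(t)\triangleq\log\big(2\rho/Q_t^n(A)\big)>0$. From (12) and Jensen's inequality,

$$|y'(t)|\le\mathbb E\big[|U_{[n]}|\bigm|A\big]\le2L\log\mathbb E\big[e^{|U_{[n]}|/(2L)}\bigm|A\big]\le2L\,y(t).$$

Hence $y(1)\le e^{2L}y(0)$, which is (10) with $\gamma=e^{2L}$. ∎

We return to the theorem. Under (ii), Markov's inequality gives the stated error bounds for (3). By Lemma 2, the region $\{H_n\ge0\}$ agrees a.e. with a set in $\mathcal T_n$. Thus (ii) implies (i).

Now assume (i). Let $\mathcal C$ be the set of pairs of distributions $(Q_0,Q_1)$ whose $R$-densities $q_0,q_1$ are bounded above and away from zero, and satisfy $q_1-q_0\in\mathcal V(R)$. This set is convex and contains $(R,R)$. By (4), the divergences $D(Q_i\|P_i)$ are finite on it. We claim that

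$$\text{no pair in }\mathcal C\text{ has both }D(Q_0\|P_0)<r_0\text{ and }D(Q_1\|P_1)<r_1.\tag{13}$$

Suppose otherwise, and choose $r_i'$ with $D(Q_i\|P_i)<r_i'<r_i$. For large $n$, Lemma 3 shows that either $Q_0^n(A_n)\ge1/2$ or $Q_1^n(A_n^{\mathsf c})\ge2\cdot4^{-\gamma}$. By the law of large numbers, $dQ_i^n/dP_i^n\le e^{nr_i'}$ with $Q_i^n$-probability tending to one. So, uniformly over events $A$,

$$P_i^n(A)\ge e^{-nr_i'}\big(Q_i^n(A)-o(1)\big).$$

Both alternatives then contradict (i), which proves (13).

We now derive (ii) from (13) alone. The points of $\mathbb R^2$ that dominate $\big(D(Q_0\|P_0),D(Q_1\|P_1)\big)$ for some pair in $\mathcal C$ form a convex set. Separating this set from $(-\infty,r_0)\times(-\infty,r_1)$ gives $s\in[0,1]$ such that

$$(1-s)D(Q_0\|P_0)+sD(Q_1\|P_1)\ge(1-s)r_0+sr_1\quad\text{on }\mathcal C.\tag{14}$$

Let $p_i=dP_i/dR\ge\alpha$. If $Q$ has density proportional to $\min(p_i,j)$, then $(Q,Q)\in\mathcal C$ and $D(Q\|P_i)\le-\log\int\min(p_i,j)\,dR$. This bound tends to zero as $j\to\infty$. Since $r_0,r_1>0$, it follows that $0<s<1$.

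The left side of (14) is the K-L divergence on $\{0,1\}\times\mathcal X$ between $(1-s)\delta_0\otimes Q_0+s\delta_1\otimes Q_1$ and the corresponding mixture of $P_0,P_1$. Apply Fact 1. By convergence in total variation, the projection has the same mixture form, with components $Q_i^*=q_i^*R$.

Testing Fact 1 at $(R,R)$ gives $D(R\|Q_i^*)<\infty$. Hence $a_i\triangleq\log(q_i^*/p_i)$ lies in $L^1(R)$, and $\mathbb E_i[e^{a_i}]=1$. Fact 1 and (14) now give

$$(1-s)\int(a_0-r_0)q_0\,dR+s\int(a_1-r_1)q_1\,dR\ge0\quad\text{on }\mathcal C.$$

With $\overline h\triangleq(a_0-r_0)/s$ and $\underline h\triangleq(r_1-a_1)/(1-s)$, this reads

$$\int\overline h\,q_0\,dR\ge\int\underline h\,q_1\,dR.\tag{15}$$

Inequality (15) extends to all bounded $q_0,q_1\ge0$ with $q_1-q_0\in\mathcal V(R)$. Indeed, such functions have equal integrals, so we may add $\epsilon$ to both, normalize, and let $\epsilon\to0$.

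Taking $q_0=q_1$ shows that $\underline h\le\overline h$ a.e. The functional

$$\Gamma(g)\triangleq\int\big(\overline h\,g^+-\underline h\,g^-\big)\,dR=\int\max(\overline hg,\underline hg)\,dR$$

is therefore sublinear on $L^\infty(R)$. Taking $(q_0,q_1)=(g^+,g^-)$ shows that $\Gamma\ge0$ on $\mathcal V(R)$.

By the Hahn–Banach theorem, there is a linear functional $\Lambda\le\Gamma$ that vanishes on $\mathcal V(R)$. Since $|\Lambda(g)|\le\int|g|(|\overline h|+|\underline h|)\,dR$, it has the form $\Lambda(g)=\int hg\,dR$ with $h\in L^1(R)$. Testing $\pm\mathbb 1_A$ gives $\underline h\le h\le\overline h$ a.e. By Lemma 2, $h\in\mathcal F$. Finally,

$$\mathbb E_0[e^{sh}]\le\mathbb E_0[e^{a_0-r_0}]=e^{-r_0},\qquad\mathbb E_1[e^{-(1-s)h}]\le\mathbb E_1[e^{a_1-r_1}]=e^{-r_1},$$

which is (ii).

To prove (6), let $\bar E\triangleq\limsup_n-\frac1n\log p_n^*$, which is finite by (4). If $\bar E>0$, then (i) holds with $r_0=r_1=\bar E$, so some $s^*\in(0,1)$ and $h^*\in\mathcal F$ have $\Psi(s^*,h^*)\ge\bar E$. If $\bar E=0$, the same is true with $h^*=0$.

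Conversely, take any $s\in(0,1)$ and $h\in\mathcal F$ with $\Psi(s,h)$ finite. Constants belong to $\mathcal F$, so we may shift $h$ until both expectations in $\Psi$ equal $e^{-\Psi(s,h)}$. The rule (3) then gives $p_n^*\le e^{-n\Psi(s,h)}$ for every $n$. Hence the limit (2) exists, and (6) and (7) hold. The statement for the dominated case follows from the description of $\mathcal F$ in Section II-B. ∎

*Remark 1:* By the weighted AM–GM inequality and (7), the pair $(s^*,h^*)$ minimizes the exponential classification loss

$$(1-s)\,\mathbb E_0[e^{sh}]+s\,\mathbb E_1[e^{-(1-s)h}]$$

over $s\in(0,1)$ and $h\in\mathcal F$, and the minimum is $e^{-E^*}$. This link between testing and classification does not require $P_0$ and $P_1$ to be close.

### B. Finite-Sample Analysis

An optimal exponent leaves open the possibility that more features reduce the error by a large subexponential factor. We exclude this under either of two conditions.

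(A) The alphabets are finite.

(B) Both $P_0$ and $P_1$ have densities with values in $[1/\kappa,\kappa]$ with respect to a product distribution $\mu=\bigotimes_k\mu_k$.

Condition (A), with our standing assumption, is the setting of [1]. Let $p_n^{\rm sum}$ be the error probability of the sum rule with the features $f_k^*$ of Theorem 1.

**Theorem 2:** Under (A) or (B), there are constants $c,C>0$ such that, for every $n\ge1$,

$$\frac{c\,e^{-nE^*}}{\sqrt{1+nE^*}}\le p_n^*\le p_n^{\rm sum}\le\frac{C\,e^{-nE^*}}{\sqrt{1+nE^*}}.\tag{16}$$

Under (A), the constants depend only on $(P_0,P_1)$. Under (B), they depend only on $(K,\kappa)$.

*Proof:* The symbols $\lesssim$ and $\asymp$ hide constants with the stated dependence. Write $(s,h)=(s^*,h^*)$, $h=\sum_kf_k$, and $\Delta_n\triangleq(1+nE^*)^{-1/2}$. By (7), we can define distributions

$$dQ_0\triangleq e^{E^*+sh}\,dP_0,\qquad dQ_1\triangleq e^{E^*-(1-s)h}\,dP_1.\tag{17}$$

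We first collect their properties and check that Lemma 3 applies to them.

For bounded $g(x_k)$, the function $\epsilon\mapsto\Psi(s,h+\epsilon g)$ is maximal at zero. Its derivative there is $s(1-s)(\mathbb E_{Q_1}[g]-\mathbb E_{Q_0}[g])$. Thus $Q_0$ and $Q_1$ have the same marginal at every node.

Next, each $f_k$ is essentially bounded, and $|h|\le\eta$ a.e. for some $\eta$ with $1\le\eta\lesssim1$. This is clear under (A). Under (B), equality of the $k$-th marginals gives, for a.e. $x_k$,

$$e^{f_k(x_k)}=\frac{\int\frac{dP_1}{d\mu}(x)\,e^{-(1-s)\sum_{j\ne k}f_j(x_j)}\prod_{j\ne k}d\mu_j}{\int\frac{dP_0}{d\mu}(x)\,e^{s\sum_{j\ne k}f_j(x_j)}\prod_{j\ne k}d\mu_j}.$$

Each integral is finite, positive, and within a factor $\kappa$ of a number that does not depend on $x_k$. So $f_k$ takes values in an interval of length $4\log\kappa$, and $h$ in a closed interval of length $4K\log\kappa$. The latter contains zero, because both expectations in (7) are at most one. Hence $|h|\le4K\log\kappa$.

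It follows that $0\le E^*\le\eta$ and $dQ_i/dP_i\asymp1$, and so $dQ_1/dQ_0\asymp1$. Since the $f_k$ are bounded, $h$ has the same mean under $Q_0$ and $Q_1$. Using (7),

$$0=\partial_s\Psi(s,h)=-(1-s)\mathbb E_{Q_0}[h]-s\mathbb E_{Q_1}[h],$$

so this common mean is zero.

Let $\sigma_t^2$ be the variance of $h$ under $Q_t=(1-t)Q_0+tQ_1$. By (17),

$$e^{E^*}=\mathbb E_{Q_0}[e^{-sh}]=\mathbb E_{Q_1}[e^{(1-s)h}].$$

Since $e^y-1-y\asymp y^2$ for $|y|\le\eta$, we get $E^*\asymp s^2\sigma_0^2\asymp(1-s)^2\sigma_1^2$. Also, $\sigma_0\asymp\sigma_1$ and $\max(s,1-s)\ge1/2$. Therefore, uniformly in $t$,

$$\sigma_t^2\asymp s^2\sigma_0^2\asymp(1-s)^2\sigma_1^2\asymp E^*.\tag{18}$$

We now check that Lemma 3 applies with $m,b\lesssim1$. Under (A), take $R$ as the reference, and let $q_i=dQ_i/dR$. By Lemma 2, every function orthogonal to $\mathcal V(R)$ is a sum of functions of single nodes. It is then orthogonal to $q_1-q_0$, since the marginals agree. As $L^2(R)$ is finite-dimensional, $q_1-q_0\in\mathcal V(R)$.

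Under (B), take $\mu$ as the reference, and let $\theta=d(Q_1-Q_0)/d\mu$. With $m=K$, define

$$\varphi\triangleq\theta\big(x^{(1)}\big)-\theta\big(x_1^{(1)},x_2^{(2)},\dots,x_K^{(K)}\big).$$

Exchanging $x_k^{(1)}$ with $x_k^{(k)}$ for every $k$ preserves $\mu^K$ and each set in $\mathcal T_K$, and carries the first term to the second. So $\varphi$ is balanced. The first term contributes $\theta$ to the trace. The second contributes zero, because $Q_1-Q_0$ has zero marginals. Finally, $|\varphi|\lesssim1$ and $dQ_i/d\mu\asymp1$, as required.

For the upper bound in (16), we may assume $E^*>0$. Fact 3 applied to $sH_n$, together with (18), gives

$$P_0^n(H_n\ge0)\le e^{-nE^*}\sum_{j\ge0}e^{-j}\,Q_0^n\big(j\le sH_n<j+1\big)\lesssim e^{-nE^*}\Delta_n.$$

The same argument with $-(1-s)H_n$ under $Q_1^n$ bounds the other error.

For the lower bound, (4) covers $n<2m$, since $\alpha\ge1/\kappa$ under (B). Let $n\ge2m$, and put $W\triangleq\{|H_n|\le10\eta\}\in\mathcal T_n$. Given the first $\lceil n/2\rceil$ samples, $W$ requires the sum of $h$ over the other $\lfloor n/2\rfloor$ samples to lie in an interval of length $20\eta$. By Fact 3 and (18), condition (9) holds with some $\rho\asymp\Delta_n$. When $E^*=0$, we simply take $\rho=1$.

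We also have $Q_0^n(W)\gtrsim\Delta_n$. To see this, let $\tau=\sigma_0\sqrt n$. If $\tau\le5\eta$, Chebyshev's inequality gives $Q_0^n(W)\ge3/4$. Otherwise, we use the fact that a standard normal variable lies in $[-y,y]$ with probability at least $0.47y$ for $0\le y\le2$. Fact 3 then gives

$$Q_0^n(W)\ge\frac{4.7\eta-2\eta}{\tau}\gtrsim\Delta_n.$$

Now let $A\in\mathcal T_n$. One of $W\cap A$ and $W\setminus A$ carries at least half of $Q_0^n(W)$. In the second case, Lemma 3 gives $Q_1^n(W\setminus A)\gtrsim\Delta_n$. On $W$, (17) gives $dP_i^n/dQ_i^n\ge e^{-nE^*-10\eta}$. In either case,

$$P_0^n(A)+P_1^n(A^{\mathsf c})\ge e^{-nE^*-10\eta}\big[Q_0^n(W\cap A)+Q_1^n(W\setminus A)\big]\gtrsim e^{-nE^*}\Delta_n.$$

Taking the infimum over $A$ completes the proof. ∎

*Remark 2:* The distributions (17) have equal marginals, give $h^*$ mean zero, and satisfy $D(Q_0\|P_0)=D(Q_1\|P_1)=E^*$. This recovers the geometry of [1, Theorem 1], and extends it to (B). We have not optimized the constants in (16), and we do not claim that $p_n^{\rm sum}/p_n^*$ tends to one.

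## IV. Generalization to M-ary Settings

Consider equally likely hypotheses $P_0,\dots,P_{M-1}$ that are mutually absolutely continuous and dominated. Let $E_{ij}^*$ be the value of (6) for the pair $(P_i,P_j)$. The usual pairwise reduction transfers both theorems to this setting, without the local assumption used in [1, Section V].

*Proposition 1:* The optimal exponent of the $M$-ary error probability among type-based rules is $\min_{i<j}E_{ij}^*$. It is attained by features of dimension $M(M-1)/2$. If every pair satisfies (A) or (B), the same features are optimal within a constant factor at every $n$.

*Proof:* Each node sends its optimal feature for each pair. The central machine runs all pairwise sum rules, and selects the hypothesis that wins all its comparisons, if there is one. Its error probability is at most $\frac2M\sum_{i<j}p_n^{\rm sum}(i,j)$.

Conversely, the region where an $M$-ary rule selects $j$ is a type-based test of $P_i$ against $P_j$. So every such rule has error probability at least $\frac2M\max_{i<j}p_n^*(i,j)$. The assertions now follow from Theorems 1 and 2. ∎

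## Appendix
## Discussions on Formula (1)

We give conditions under which the finite-alphabet formula remains valid, followed by two ways in which it fails.

*Proposition 2:* We always have $E_{\rm marg}\le E^*$. Equality holds under (A) or (B), and for every dominated problem with $K=2$.

*Proof:* For bounded $g$, the sum $\sum_\ell g(x_k^{(\ell)})$ is $\mathcal T_m$-measurable. Hence $g(x_k)$ is orthogonal to every trace, and pairs in $\mathcal C$ have equal marginals. If $E_{\rm marg}>0$, then (13) holds with $r_0=r_1=E_{\rm marg}$. This implies (ii), so $E^*\ge E_{\rm marg}$.

For the reverse inequality, let $Q_0,Q_1$ have equal marginals, and let $h=\sum_kf_k$ with each $f_k$ bounded. Then $\mathbb E_{Q_0}[h]=\mathbb E_{Q_1}[h]$, and the variational inequality $D(Q\|P)\ge\mathbb E_Q[g]-\log\mathbb E_P[e^g]$ gives

$$(1-s)D(Q_0\|P_0)+sD(Q_1\|P_1)\ge\Psi(s,h).\tag{19}$$

Under (A) or (B), the optimal features are bounded, so (19) gives $E_{\rm marg}\ge E^*$.

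For $K=2$, inequality (19) extends to every sum $h=f_1+f_2$. Clip both features to $[-j,j]$, and call their sum $h_j$. Clipping is odd, monotone and 1-Lipschitz, so $h_j$ lies between $0$ and $h$. By dominated convergence, $\Psi(s,h_j)\to\Psi(s,h)$ whenever the latter is finite. Applying this to $h^*$ completes the proof. ∎

In both examples below, $0<p<1/2$ and

$$P_0=(1-p)V_0+pV_1,\qquad P_1=pV_0+(1-p)V_1,$$

where $V_0$ and $V_1$ are mutually singular and have equal marginals. Thus $E_{\rm marg}=0$, and both K-L divergences are finite. The log-likelihood ratio $h$ has $\Psi(\frac12,h)=-\log\big(2\sqrt{p(1-p)}\big)>0$, which is the centralized Chernoff information. Whenever $h\in\mathcal F$, this value is therefore $E^*$.

*Example 1 (Three nodes, countable alphabets):* Let $\mathbb P\{T=2^j\}=2^{-j-1}$ for $j\ge0$. Let $V_0$ be the law of $(T,T,-2T)$, and let $V_1$ be the equal mixture of the laws of $(2T,1,-2T)$ and $(1,2T,-2T)$. The marginals agree, because the law of $T$ is the equal mixture of the laws of $1$ and $2T$.

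The sum $X_1+X_2+X_3$ equals $0$ under $V_0$ and $1$ under $V_1$. This is a discrete instance of the phenomenon in [14]. The log-likelihood ratio is affine in this sum, so it belongs to $\mathcal F$. Hence a sum of one-dimensional features attains the centralized exponent, although each node's data have the same law under both hypotheses.

*Example 2 (Two nodes, no density):* Let $X_1$ be uniform on $\mathbb R/\mathbb Z$, and let $X_2=X_1+i/2$ under $V_i$. Here $R$ is singular with respect to the product of its marginals, so almost every sample consists of a single fragment. Thus $\mathcal F$ contains every Borel function, and $E^*$ is again the centralized exponent. On the other hand, (19) with $Q_i=P_i$ gives $\Psi(s,f_1+f_2)\le0$ for all features. The fragments in (5) therefore cannot be omitted.
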